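# Tight Bounds on Repeated Granger Variable Selection for Contemporaneous Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murphy and Benavoli proposed recovering the lagged and contemporaneous adjacencies among $n$ time series with two runs of Granger causality, that is, two variable-selection regressions per series, provided that there are no contemporaneous colliders. We study the cost of this task when the system is faithful, selection is exact, and only the selected sets are used. Under their restriction, every deterministic procedure needs $n$ runs and $3n-2$ regressions in the worst case, for $n\ge3$. We then allow any acyclic contemporaneous graph, and assume instead that each series depends on one of its own lags and on at most $q$ lagged variables in all. A partition-refinement algorithm recovers the Markov equivalence class with $(2^{q-1}+2)n$ regressions, which is within $2n$ of the deterministic optimum when $q\ge2$ divides $n$. Two runs suffice for $q=1$, while the optimal number of runs is $\Theta(q\log n+2^q)$ for $2\le q\le n$. Already for $q=2$, any fixed number of adaptive rounds requires $2^{\Omega(n)}$ regressions, even with randomisation.

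## 1 Introduction

Granger causality (GC) [1] finds the causes of a time series by asking which past variables help to predict it. When the predictive model performs variable selection, one regression per series gives a whole graph. This is much cheaper than fitting a separate model for each candidate edge and conditioning set, especially when the model is a Gaussian process.

Contemporaneous effects complicate this, because time no longer tells us which variables may be used as covariates. Murphy and Benavoli [2] propose to handle them by running GC twice with their selection method $GP_{SIC}$. Their Theorem 1 states that these $2n$ regressions recover all adjacencies if no variable has two contemporaneous parents. They suggest that further testing could relax this restriction, and they observe that their method draws much of its power from autocorrelation. We ask how far the approach can be taken: how many times must GC be run, and which assumptions keep that number small? Throughout, we work in the large-sample setting of their proof, where each regression returns exactly the conditionally relevant covariates.

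Our first contribution is to show that excluding contemporaneous colliders does not keep the number of runs small. The two-run algorithm keeps a false edge on a chain of three series, so Theorem 1 of [2] does not hold as stated. No other choice of covariates repairs it, since a deterministic procedure for this class needs $n$ runs and $3n-2$ regressions. This is discussed in Section 2.

For general contemporaneous graphs, the existing guarantees are far from a constant number of fits per series. The worst-case number of conditional independence (CI) tests made by PCMCI+ [3] is exponential in the contemporaneous degree, and the bound for the Markov-boundary method of [4] is exponential in the in-degree. The algorithm of [5] uses $p^{O(s)}$ tests on $p$ nodes, where $s$ is the size of the largest undirected clique of the essential graph. The work [6] studies how absent lagged edges orient contemporaneous ones, but its consistent search is exponential in $n$. The peeling algorithm of [7] reads a causal order from regressions on exogenous variables. It requires every variable to have an instrument that affects no other variable directly.

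Our second contribution, in Section 3, is an algorithm that places no restriction on the contemporaneous DAG and needs no such instruments. If every series has an own lag among its at most $q$ lagged parents, it uses $(2^{q-1}+2)n$ regressions. At fixed lag order this amounts to $O(2^qn^2)$ CI tests. By comparison, the contemporaneous in-degree in this class can be $n-1$ and undirected cliques can have $q$ nodes, so the bounds above are exponential in $n$ or have $q$ in the exponent of $n$. The case $q=1$ is essentially the idea of [7], and conditioning on ancestrally closed sets also underlies [5, 8]. The new point is that repeated refinement shrinks the unresolved sets geometrically, at linear total cost.

Our third contribution, in Section 4, consists of matching lower bounds. The bound on regressions adapts the edge-deletion argument of [4, 5, 9]. The main result concerns adaptivity. For fixed $q\ge2$, a procedure that makes polynomially many regressions, or CI tests on a bounded window, needs $\Omega(\log n)$ rounds. Its proof hides a sequence of random layers, a strategy familiar from submodular optimisation [10]. Rounds of adaptivity have been studied for interventions in [11], whereas our queries are observational. All proofs are in the supplementary material.

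### 1.1 Time Series Causal Graphs

We consider $n$ series (the $n_t$ of [2]) and write $b_t$ for series $b$ at time $t$. A *system* is a stationary process satisfying

$$b_t=f_b(\mathcal P(b_t))+\epsilon_{bt},\tag{1}$$

where the noises are independent $N(0,\sigma^2)$ variables and the parents $\mathcal P(b_t)$ lie at times $t-m,\dots,t$. The graph $G$ on all variables $b_t$ is acyclic and invariant under time shifts. As in [2], there are no hidden variables, the lag order $m$ is known, and the process is Markov and faithful to $G$. Conditional independence therefore coincides with d-separation.

We fix the present time $t$ and identify a series with its present variable. The set $U$ consists of the $nm$ lagged variables, and the *window* consists of $U$ and the present variables. We study two classes of systems.

- $\mathcal F_n$: every variable has at most one contemporaneous parent. This is the class of [2].
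- $\mathcal A_{n,q}$: every variable $b_t$ has at most $q$ lagged parents, one of which is a lag $u_b$ of series $b$ itself. The contemporaneous graph is an arbitrary DAG.

### 1.2 Granger Regressions

A *regression* of $b$ on a set $S$ of other window variables returns

$$\mathrm{Sel}(b\mid S)=\{x\in S:\ x\text{ and }b_t\text{ are dependent given }S\setminus\{x\}\}.$$

This is the behaviour that Lemma 1 of [2] ascribes to $GP_{SIC}$ in the limit. A *procedure* chooses regressions adaptively, sees only the returned sets, and outputs the lagged and contemporaneous adjacencies. A *round* is a batch of regressions chosen before any of their answers is seen. A *run* of GC is a round with at most one regression for each series.

All our lower bounds are for $m=1$. Lemma 1 in the supplementary material shows that every graph they use is realised by a faithful system of the form (1). In these systems every conditional dependence is visible in the conditional mean, so the bounds also hold if selection is defined through the mean.

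## 2 Systems without contemporaneous colliders

### 2.1 The two-run algorithm

Algorithm 2 of [2] first regresses each series on the rest of the window. It then regresses each series on only the lagged variables selected in the first run, and reports those that survive.

Consider the chain $a_t\to b_t\to c_t$ in which the only lagged parent of each series is its own first lag. The first run selects the lagged variables $b_{t-1}$ and $c_{t-1}$ for $b$, the latter as a co-parent of $c_t$. The second run keeps $c_{t-1}$, because the path

$$c_{t-1}\leftarrow c_{t-2}\leftarrow b_{t-2}\leftarrow a_{t-2}\to a_{t-1}\to a_t\to b_t$$

is open given $b_{t-1}$. The output contains the false edge $c_{t-1}\to b_t$. Dropping the present covariates closes the collider at $c_t$, but it also opens paths through the parent $a_t$.

### 2.2 Arbitrary procedures

**Theorem 1.** *Let $n\ge3$ and $m=1$. Every deterministic procedure that is correct on $\mathcal F_n$ needs at least $n$ runs on some system, and at least $3n-2$ regressions on some system. Conversely, $n+1$ runs containing at most $4n-2$ regressions suffice.*

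The hard systems have a star or a path as their contemporaneous graph, and all or almost all lagged edges present. Their difficulty comes from the density of the lags, which suggests placing the restriction there.

## 3 Autocorrelated systems with sparse lags

A regression on the past alone selects the lagged parents of the response and of all its contemporaneous ancestors. The selected sets can therefore only grow along contemporaneous edges, and sorting them gives part of a causal order. Series with equal selected sets remain tied. We try to break a tie by adding the earlier series to the covariates and running GC again.

**Algorithm 1: Granger refinement.** Call $\mathrm{Refine}(\{1,\dots,n\},U)$, reusing the answer whenever a regression is repeated.

$\mathrm{Refine}(B,C)$, for a *block* $B$ of series and a *context* $C$:

1. Compute $D_B(b)=\mathrm{Sel}(b\mid C)$ for each $b\in B$.
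2. Partition $B$ into classes $B_1,\dots,B_k$ of equal $D_B$, listed in nondecreasing order of $|D_B|$.
3. If $k\ge2$, the block is *split*. Call $\mathrm{Refine}(B_i,\ C\cup B_1\cup\dots\cup B_{i-1})$ for all $i$ in parallel.
4. If $k=1$, the block is *final*. Compute $\mathrm{Sel}(b\mid C\cup T)$ for all $b\in B$ and $T\subseteq B\setminus\{b\}$. Declare $x\in(C\cup B)\setminus\{b\}$ adjacent to $b$ if it is selected in each of these regressions of $b$ that includes it. Otherwise, record a separating set for $x$ and $b$.

Finally, orient lagged edges by time. For an unshielded triple in the window with a present endpoint, mark a collider exactly when the middle node is missing from the separating set recorded for the endpoints.

**Theorem 2.** *On every system, Algorithm 1 returns all adjacencies and unshielded colliders. On $\mathcal A_{n,q}$ it makes at most $(2^{q-1}+2)n$ regressions. These fit into two runs if $q=1$, and into*

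$$\left\lceil\frac{\ln n}{\ln\frac q{q-1}}\right\rceil+2^{q-1}$$

*runs if $q\ge2$.*

Adjacencies and unshielded colliders determine the Markov equivalence class [12], so the output contains all the orientation information that conditional independence provides. The algorithm does not need to know $q$. Autocorrelation and sparsity affect only its cost.

## 4 Lower bounds for autocorrelated systems

### 4.1 Number of regressions

**Theorem 3.** *Let $2\le q\le n$ and $m=1$. Every deterministic procedure that is correct on $\mathcal A_{n,q}$ needs at least $2^{q-1}q\lfloor n/q\rfloor$ regressions and $2^{q-1}$ runs on some system.*

When $q$ divides $n$, the optimal worst-case number of regressions therefore lies between $2^{q-1}n$ and $(2^{q-1}+2)n$.

### 4.2 Number of rounds

The next bound allows randomisation, and more general queries so that it also covers constraint-based methods. A *query* is either a regression or a CI test between two variables of the process given a finite set of others. A CI test need not lie in the window.

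**Theorem 4.** *Let $q\ge2$, $r\ge1$ and $m=1$.*

*(a) Suppose a randomised procedure uses $r$ rounds of at most $Q\ge1$ queries, each involving at most $\ell$ time points. If it returns the correct adjacencies with probability at least $2/3$ on every system in $\mathcal A_{n,q}$, then*

$$\log_2(r\ell Q)\ \ge\ \frac nq\left(\frac{q-1}{q+1}\right)^{r}-3.$$

*(b) There is a deterministic procedure, correct on $\mathcal A_{n,q}$, with $r$ rounds of at most $Q$ regressions, where*

$$\log_2(Q/n)\ \le\ n\left(\frac{q-1}{q}\right)^{r-1}+q-1.$$

For regressions we may take $\ell=2$. Two rounds need only $2n$ regressions when $q=1$. If each series is allowed one more lagged parent, two rounds need $Q\ge2^{n/18-5}$.

**Corollary 1.** *Let $R(n,q)$ be the least worst-case number of runs of a deterministic procedure that is correct on $\mathcal A_{n,q}$, with $m=1$. Uniformly over $2\le q\le n$,*

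$$R(n,q)=\Theta(q\log n+2^q).$$

*For fixed $q\ge2$ and $n\to\infty$,*

$$(1-o(1))\frac{\ln n}{\ln\frac{q+1}{q-1}}\ \le\ R(n,q)\ \le\ \frac{\ln n}{\ln\frac q{q-1}}+O(1).$$

The two leading constants differ by a factor of less than two. For $q=2$, the number of runs lies between $(1-o(1))\log_3n$ and $\lceil\log_2n\rceil+2$.

## 5 Conclusions

With exact variable selection, excluding contemporaneous colliders still leaves a linear number of GC runs in the worst case. Autocorrelation and a bounded number of lagged parents allow any contemporaneous DAG to be learned, up to Markov equivalence, with linearly many regressions. Once two lagged parents are allowed, logarithmically many runs are necessary and sufficient.

Our lower bounds concern procedures that use only selected sets or CI decisions. They do not cover methods that inspect fitted functions or residual variances. Algorithm 1 is consistent with any selector that is consistent for $\mathrm{Sel}$, since there are finitely many possible regressions, but we have not proved this property for $GP_{SIC}$. The leading constants in Corollary 1 and in the regression count of Theorem 1 remain open.

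## Supplementary Material

### Conventions

A *slice* is the set of variables at one time point. A node counts as its own ancestor, whereas descendants are strict. The *family* of a node consists of the node and its parents.

We use the moralisation criterion [13]. Let $Z=\{x,y\}\cup K$, and form the *moral graph* on the ancestors of $Z$ by making the family of each ancestor a clique. Then $x$ and $y$ are d-connected given $K$ exactly when this graph joins them by a path with interior outside $Z$. The criterion applies to our infinite graphs because both conditions are witnessed within finitely many consecutive slices.

The following lemma, proved at the end, lets us argue about graphs alone. Every graph used in Section 2.1 and in the lower bounds satisfies its hypotheses.

**Lemma 1.** *Let $G$ have $m=1$ and contain all edges $b_{t-1}\to b_t$. Suppose each connected component of $G$ has exactly one series without contemporaneous parents. Then there are bounded continuous functions $f_b$ for which (1), with $\sigma=1$, has a stationary solution with the following property. For distinct nodes $x,y$ and a finite set $K$ of other nodes, d-separation implies that $x$ and $y$ are independent given $K$, and d-connection implies that $\mathbb E[x\mid y,K]$ depends on $y$.*

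### Proof of Theorem 1

Suppose two graphs $G_0$ and $G'$ in a class have different adjacencies. A correct deterministic procedure, when executed on $G_0$, must make a regression that *distinguishes* $G'$, meaning that its answer on $G'$ is different. Otherwise the two executions coincide.

**Lemma 2.** *Let $u\in U$ be a parent of every contemporaneous parent and every contemporaneous descendant of $b$. If $u\in S\setminus\mathrm{Sel}(b\mid S)$, then $S$ contains all contemporaneous parents of $b$ and none of its descendants.*

*Proof.* If a contemporaneous parent $z$ is missing from $S$, then $u\to z\to b$ is open. If $S$ contains a descendant, let $z$ be the first member of $S$ on a directed path from $b$ to it. Then $u\to z\leftarrow\dots\leftarrow b$ is open. ∎

**The graphs.** Let $\Gamma$ be a tree on the series. The graph $G_0$ orients $\Gamma$ away from some root and contains all $n^2$ lagged edges. Consider triples $(b,T,a)$ in which $a\ne b$ and $T$ is empty or consists of one neighbour of $b$. The graph $G(b,T,a)$ orients $\Gamma$ away from $b$ if $T=\emptyset$, and away from the member of $T$ otherwise. It contains all lagged edges except $a_{t-1}\to b_t$ and its time shifts. All these graphs belong to $\mathcal F_n$.

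Put $u=a_{t-1}$. Consider a regression of $c$ on $S$, let $W$ be the present part of $S$, and let $Z=W\cup\{c\}$. We compare its answers on $G_0$ and $G(b,T,a)$.

*Case 1: $U\subseteq S$.* In both graphs, $x\in W$ is selected exactly when the path in $\Gamma$ from $x$ to $c$ has no interior node in $W$. Lagged variables adjacent to $c$ are always selected. The answers can thus differ only if $c=b$ and $u$ is not selected. By Lemma 2, we then have $T\subseteq W$, and $W$ contains no descendant of $b$.

*Case 2: some $v_{t-1}\ne u$ is missing from $S$.* Every covariate is selected in both graphs. A present covariate is connected to $c$ by the fork at $v_{t-1}$. Every lagged covariate is adjacent to $c$, except for $u$ when $c=b$, and then $u\leftarrow v_{t-2}\to v_{t-1}\to b_t$ is open.

*Case 3: $U\setminus S=\{u\}$.* In $G_0$ every covariate is selected. Suppose $x$ is not selected in $G(b,T,a)$. Then $x$ is present, and $\{x,c\}=\{b,y\}$ for some $y$, since otherwise the fork at $u$ is open. The node $y$ is not adjacent to $b$. Moreover, $Z$ contains no descendant of $b$. If it did, let $z$ be the first member of $Z\setminus\{b\}$ on a directed path from $b$. Either $z=y$ and this path is open, or $b\to\dots\to z\leftarrow u\to y$ is open.

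**Runs.** Let $\Gamma$ be a star with centre $b$, and fix $a$. Case 3 never distinguishes, because every $y$ is adjacent to $b$. In Case 1, a distinguishing regression has response $b$ and $W=T$. There are $n$ choices of $T$, so $b$ must be the response $n$ times, which takes $n$ runs.

**Regressions.** Let $\Gamma$ be a path. There are $3n-2$ pairs $(b,T)$, and so $(3n-2)(n-1)$ triples.

In Case 1 a distinguishing regression determines $b=c$. It also determines $T$, which is empty if $W$ is empty and is otherwise the neighbour of $b$ on the side containing $W$. It therefore distinguishes at most $n-1$ triples.

In Case 3 the regression determines $a$. The node $b$ must be one of the two extreme members of $Z$, with $T$ pointing towards the rest of $Z$. It therefore distinguishes at most $2\le n-1$ triples. Hence at least $3n-2$ regressions are needed.

**Upper bound.** Regress each series on the rest of the window. No two present variables share a present child, so this gives the contemporaneous forest. Then regress each $b$ on $U\cup T$, for $T$ empty and for $T$ equal to each single neighbour. Lagged parents of $b$ are selected every time. No other lagged variable is selected when $T$ is the true set of contemporaneous parents. This takes at most $n+1$ runs and $n+n+2(n-1)$ regressions. ∎

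### Proof of Theorem 2

Call $(B,C)$ *valid* if $C\supseteq U$, $B\cap C=\emptyset$, and each of $C$ and $C\cup B$ contains all parents of its present members. Write $\mathrm{An}_B(b)$ for the ancestors of $b$ in the graph induced on $B$. A *source* of $B$ is a member with no parent in $B$.

**Lemma 3.** *Every call of Refine is valid, and $D_B(b)$ is the set of members of $C$ with a child in $\mathrm{An}_B(b)$.*

*Proof.* The first call is valid. Suppose $(B,C)$ is valid. If $x\in C$ has a child in $\mathrm{An}_B(b)$, there is a directed path from $x$ to $b$ with interior in $B$, so $x$ is selected.

Conversely, take a path from $b$ to $x\in C$ that is open given $C\setminus\{x\}$, and let $y$ be its first node in $C$. Since $C\supseteq U$, the nodes before $y$ are present or future nodes outside $C$. By validity, they have no descendants in $C$. Thus none of them is a collider, and the edge just before $y$ points out of $y$. The path is open, so $y=x$, and the path is directed from $x$ to $b$. By validity, its other nodes lie in $B$. This proves the formula.

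It follows that an edge $a\to b$ within $B$ implies $D_B(a)\subseteq D_B(b)$. Every such edge stays in one class or goes to a later one, so the calls in step 3 are valid. ∎

**Correctness.** The final blocks form an ordered partition of the series, and the context of each consists of $U$ and the earlier blocks. Every pair of window variables with a present member is therefore examined in some step 4. Adjacent variables are always selected.

Let $b\in B$ and $x\in C\cup B$ be non-adjacent. If $x$ is not a descendant of $b$, take $T=(\mathcal P(b)\cup\{x\})\cap B$. Then $C\cup T$ contains all parents and no descendants of $b$, so $x$ is not selected. If $x$ is a descendant of $b$, then $x\in B$, and in the same way $C\cup\mathcal P(x)$ separates $x$ from $b$. So $x$ is not selected for $T=(\mathcal P(x)\cap B)\cup\{x\}$.

The adjacencies are thus correct. The middle node of an unshielded triple lies in no separating set of the endpoints if it is a collider, and in every separating set otherwise. A triple with a present middle node and two lagged endpoints is oriented by time. By time invariance, all unshielded colliders are found. This argument uses only validity, and not the condition $k=1$.

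For the rest of the proof, the system belongs to $\mathcal A_{n,q}$.

**Lemma 4.** *(i) A final block $F$ has $|F|\le q$. At most $q-|F|$ series $b\notin F$ are such that $u_b$ has a child in $F$.*

*(ii) Let $B$ be a class of a split block $A$, and let $c$ be a source of $B$. For each $b\in B$, the variable $u_b$ has a child in $(A\setminus B)\cup\{c\}$. Consequently,*

$$|B|-q\le(1-1/q)(|A|-q).\tag{2}$$

*Proof.* (i) Let $c$ be a source of $F$. By Lemma 3, every lagged parent of any $b\in F$ belongs to $D_F(b)=D_F(c)$, and so is a parent of $c$. Hence $F$ has at most $q$ lagged parents in total. These include the $|F|$ variables $u_b$ with $b\in F$.

(ii) Edges never go to an earlier class, so a directed path between members of $B$ stays in $B$. Hence $\mathrm{An}_A(c)\subseteq(A\setminus B)\cup\{c\}$. Since $u_b\in D_A(b)=D_A(c)$, the first claim follows from Lemma 3. Each series has at most $q-1$ lagged parents belonging to other series. Counting the variables $u_b$ with $b\in B\setminus\{c\}$ gives

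$$|B|-1\le(q-1)(|A|-|B|+1),$$

which rearranges to (2). ∎

**Runs.** The blocks form a tree whose root has depth $0$. Blocks on different branches are disjoint and can share runs. A final block of size $s$ at depth $d$ is finished by run $d+2^{s-1}$, because its step 1 is the case $T=\emptyset$ of step 4.

If $q=1$, then (2) shows that all blocks at depth $1$ are singletons, so two runs suffice. If $q\ge2$, put $h=\lceil\ln n/\ln\frac q{q-1}\rceil$. By (2), a block $B$ at depth $h$ has $|B|-q<1$, and so $|B|\le q$. Each further split reduces the size by at least one. Together with Lemma 4(i), this gives $d\le h+q-s$ for every final block. Finally, $q-s+2^{s-1}\le2^{q-1}$ for $1\le s\le q$.

**Regressions.** Let $F(B)$ be the first class of a split block $B$. It has the same context as $B$, so its step 1 repeats regressions already made, and it is final. The number of distinct regressions is therefore at most

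$$\sum_{B\text{ split}}|B\setminus F(B)|+\sum_{F\text{ final}}|F|\,2^{|F|-1}.\tag{3}$$

The root contributes at most $n$ to the first sum. Let $B$ be any other split block, with parent $A$. Choose a source $c$ of $F(B)$, which is also a source of $B$. For $b\in B\setminus F(B)$, Lemma 4(ii) gives a child of $u_b$ in a final block $F$ with $F\subseteq A\setminus B$ or $F=F(B)$. In both cases $b\notin F$. Charge the pair $(B,b)$ to $(F,b)$.

The smallest block containing both $F$ and $b$ is $A$ in the first case and $B$ in the second. So $(F,b)$ determines $B$ up to two choices, and is charged at most twice. By Lemma 4(i), at most $q-|F|$ pairs $(F,b)$ are charged for each $F$. Thus (3) is at most

$$n+\sum_{F\text{ final}}\Big(|F|\,2^{|F|-1}+2(q-|F|)\Big).$$

For $1\le s\le q$ we have $s(2^{q-1}-2^{s-1}+1)\ge2^{q-s}\ge2(q-s)$. Each summand is therefore at most $|F|(2^{q-1}+1)$, and the total is at most $(2^{q-1}+2)n$. ∎

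### Proof of Theorem 3

Form $\lfloor n/q\rfloor$ disjoint groups of $q$ series. In $G_0$, each group has a complete contemporaneous DAG and all $q^2$ lagged edges. The remaining series have only their own lags as parents, and there are no other edges.

Let $b$ belong to a group, and let $T$ be a subset of the other members. Define $G(b,T)$ by reordering the group so that the predecessors of $b$ are exactly $T$, and deleting one edge $a_{t-1}\to b_t$ with $a\ne b$, together with its time shifts. All these graphs belong to $\mathcal A_{n,q}$.

In both $G_0$ and $G(b,T)$, a response is independent of the other components. It is adjacent to every other window variable of its own component, apart from the deleted edge. A regression therefore distinguishes $G(b,T)$ only if its response is $b$ and it drops $a_{t-1}$. By Lemma 2, its present covariates from the group are then exactly $T$. On $G_0$, each of the $q\lfloor n/q\rfloor$ grouped series must consequently be the response at least $2^{q-1}$ times. ∎

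### Proof of Theorem 4

**Part (b).** Run steps 1–3 of Algorithm 1 for $r-1$ rounds. In round $r$, apply step 4 to every remaining block, whether or not it is final. The output is correct because all calls are valid. By Lemma 4, each of these blocks has size at most $s=q+n(1-1/q)^{r-1}$. No round contains more than $n2^{s-1}$ regressions.

**Part (a): construction.** Let $\rho=(q+1)/(q-1)$ and $\xi=n\rho^{-r}/q$. The claim is trivial if $\xi<3$. Otherwise put $w=\lfloor\xi\rfloor-1\ge2$, and define

$$N_{r+1}=3,\qquad c_j=\left\lceil\frac{N_{j+1}}{q-1}\right\rceil,\qquad N_j=N_{j+1}+2c_j+2w\qquad(j=r,\dots,1).$$

Since $N_j\le\rho N_{j+1}+2(w+1)$ and $(\rho-1)(q-1)=2$, we have

$$N_j+(w+1)(q-1)\le\rho\big(N_{j+1}+(w+1)(q-1)\big).$$

Hence $N_1\le\rho^r\big(3+(w+1)(q-1)\big)\le\rho^rq(w+1)\le n$.

Let $I_1$ consist of the series labelled $1,\dots,N_1$, and let $\pi$ be an ordering of $I_1$. For $j=1,\dots,r$, cut $I_j$ into five consecutive parts in the order $\pi$:

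| left buffer | left cover | $I_{j+1}$ | right cover | right buffer |
|:-:|:-:|:-:|:-:|:-:|
| $w$ series | $c_j$ series | $N_{j+1}$ series | $c_j$ series | $w$ series |

The four outer parts form *layer $j$*. The graph $G_\pi$ has the following edges.

- Within each slice, $I_1$ is a complete DAG with order $\pi$.
- Each of the $n$ series has its own first lag as a parent.
- For each $j$, list $I_{j+1}$ by label and cut the list into $c_j$ consecutive groups of size $q-1$, the last possibly smaller. The lags of the $i$th group are parents of the $i$th member of each cover of layer $j$.
- In the order $\pi$, the lag of the first member of $I_{r+1}$ is a parent of the second.

Every $G_\pi$ belongs to $\mathcal A_{n,q}$.

Write $\pi\sim_j\tau$ if the two orderings differ only by a rearrangement within $I_{j+1}$. Call a finite set $Z$ of nodes *$j$-safe* if, in every slice, it omits a node of the left buffer of layer $j$ or contains a node of the right buffer of layer $j$. The next lemma says that the covers of layer $j$ hide all deeper layers from such a set.

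**Lemma 5.** *Let $\pi\sim_j\tau$, let $Z$ be $j$-safe, and let $x,y\in Z$ be distinct. Then $x$ and $y$ are d-connected given $Z\setminus\{x,y\}$ in $G_\pi$ if and only if they are in $G_\tau$.*

*Proof.* Series outside $I_1$ are disconnected from the rest and are the same in both graphs, so we ignore them. Call a node *inner* if its series is in $I_{j+1}$, and *outer* otherwise. Buffers and covers refer to layer $j$. Outer nodes have the same parents in both graphs, and all lagged parents of inner nodes are inner.

*Step 1: a subgraph common to both moral graphs.* Let $A$ be the set of ancestors of $Z$ in $G_\pi$. We claim that its outer nodes are also ancestors of $Z$ in $G_\tau$. Take a directed path in $G_\pi$ from an outer node to $Z$. Each maximal stretch of inner nodes on it is entered from an outer node $o$ that precedes $I_{j+1}$ in the same slice. In $G_\tau$, the node $o$ is a parent of all inner nodes of its slice, and through own lags it is an ancestor of all later inner nodes. Each stretch can thus be replaced, which proves the claim. By symmetry, $Z$ has the same outer ancestors in both graphs.

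Let $A^\circ$ consist of $Z$ and the families of its outer ancestors. Define a graph $M^\circ$ on $A^\circ$ by joining two nodes if they lie in the same slice or in one of these families. Then $M^\circ$ is the same for $\pi$ and $\tau$, and it is a subgraph of the moral graph $M$ on $A$. It suffices to show that any $x$–$y$ path in $M$ with interior outside $Z$ yields such a path in $M^\circ$. The same argument then applies to $\tau$.

*Step 2: the families of inner nodes.* Let $s$ be a slice in which $A$ has an inner node. Its left buffer and left cover lie in $A$. All inner nodes of slice $s-1$ are parents of this cover, and so lie in $A^\circ$. There are two types of such slices.

(i) The left buffer in slice $s$ has a node $h_s\notin Z$. In $M^\circ$, the node $h_s$ is adjacent to all other nodes of $A^\circ$ in slice $s$. It is also adjacent to every inner node of slice $s-1$, with which it shares a child in the left cover.

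(ii) Otherwise, by safety, $Z$ meets the right buffer in slice $s$, so the right cover lies in $A$. Every node of slice $s$ before the right cover then lies in $A^\circ$, and shares a child in the right cover with every inner node of slice $s-1$. Hence the family of each inner node of slice $s$ is already a clique of $M^\circ$.

*Step 3: rerouting.* Every node of $A\setminus A^\circ$ is an inner node in a slice $s$ of type (i). Replace each such node on the path by $h_s$.

Each edge of the original path lies in the family of some $z\in A$. If $z$ is outer, or is inner in a slice of type (ii), the edge belongs to $M^\circ$. If $z$ is inner in a slice $s$ of type (i), then each endpoint lies in slice $s$ or is an inner node of slice $s-1$. After the replacement, both endpoints are equal or adjacent to $h_s$ in $M^\circ$, so we route the edge through $h_s$. No $h_s$ belongs to $Z$. We obtain an $x$–$y$ walk in $M^\circ$ with interior outside $Z$, and it contains the required path. ∎

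**Part (a): one layer per round.** Draw $\pi$ uniformly at random. By averaging, we can fix the random choices of the procedure so that it is deterministic and succeeds on $G_\pi$ with probability at least $2/3$.

For $j=0,\dots,r$, let $\pi_j$ be obtained from $\pi$ by sorting $I_{j+1}$ by label. Let $\mathcal Q_j$ be the set of queries made in round $j$ when the procedure is executed on $G_{\pi_{j-1}}$. Associate with each query the set $Z$ of all variables it involves. The answer to either kind of query consists of statements of the form in Lemma 5 for this one set $Z$. Let $E$ be the event that, for all $j\le r$, the set of every query in $\mathcal Q_j$ is $j$-safe for $\pi$.

Given $\pi_{j-1}$, the set $\mathcal Q_j$ is fixed and the order of $I_j$ under $\pi$ is uniform. Condition also on the union of the two buffers of layer $j$. It has $\binom{2w}{w}\ge2^w$ equally likely divisions into a left and a right buffer. For a given query and slice, at most one division violates safety. Slices that the query does not involve never violate it. Therefore

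$$\Pr(E^c)\le r\ell Q\,2^{-w}.$$

We claim that on $E$, for each $j$, the first $j$ rounds have the same queries and answers on all $G_\tau$ with $\tau\sim_j\pi$. This is vacuous for $j=0$. Suppose it holds for $j-1$. Since $\pi_{j-1}\sim_{j-1}\pi$, round $j$ asks exactly $\mathcal Q_j$ on every $G_\tau$ with $\tau\sim_{j-1}\pi$. By Lemma 5, the answers agree on those with $\tau\sim_j\pi$. This proves the claim.

On $E$, the output on $G_\pi$ thus equals the output on $G_{\pi_r}$. Given $\pi_r$, the six orders of $I_{r+1}$ are equally likely, and they give six different sets of lagged adjacencies. The output on $G_{\pi_r}$ is therefore correct for $G_\pi$ with probability at most $1/6$. Hence

$$\tfrac23\le\tfrac16+r\ell Q\,2^{-w},$$

and so $\log_2(r\ell Q)\ge w-1\ge\xi-3$. ∎

### Proof of Corollary 1

The upper bounds follow from Theorem 2 and $\ln\frac q{q-1}\ge1/q$. Theorem 3 gives $R\ge2^{q-1}$. If $q\ge\ln n$, then $q\ln n\le q^2=O(2^q)$, and this settles the uniform bound.

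Suppose $q<\ln n$. If $R>q\ln n$, both lower bounds hold. Otherwise $R\le\ln^2n$, and Theorem 4(a) with $Q=n$ and $\ell=2$ gives

$$\rho^R\ge\frac{n}{q\,(\log_2(2Rn)+3)}=\Omega\!\left(\frac n{\ln^2n}\right).$$

Thus $R\ge(1-o(1))\ln n/\ln\rho$, uniformly in $q$. Since $\ln\rho\le2/(q-1)\le4/q$, this is $\Omega(q\log n)$. ∎

### Proof of Lemma 1

The usual genericity theorem for faithfulness does not apply directly, because each $f_b$ is reused at every time point. We use a Baire category argument, in the spirit of [15], together with a periodic clock that lets the mechanisms differ between slices. Distinct components can be taken independent, so assume that there is one. Call its series without contemporaneous parents the *root*.

**Stationarity and the Markov property.** Let $\mathcal E$ be the Banach space of tuples $f=(f_b)$ of bounded continuous functions, with the supremum norm. The transition density between slices is

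$$\kappa_f(z',z)=\prod_b\varphi\big(z_b-f_b(z,z')\big),$$

where $\varphi$ is the standard normal density. On bounded subsets of $\mathcal E$, it lies between two positive functions of $z$ alone with Gaussian tails. By the lower bound, the transition operator $T_f$ on $L^1(\mathbb R^n)$ is a strict contraction on functions of integral zero. For any fixed density $g$, the unique stationary density is therefore

$$g_f=g+(I-T_f)^{-1}(T_fg-g).\tag{4}$$

Start the process from zero at time $-N$. Up to any fixed time, it is a structural model on a finite subgraph of $G$, so it satisfies the independences given by d-separation in $G$. As $N\to\infty$, its finite-dimensional densities converge in $L^1$ to the stationary ones, and almost everywhere along a subsequence. The density identities expressing conditional independence pass to the limit.

**Reduction to one triple.** Fix $x$ and $y$ that are d-connected given $K$. Shift time so that slices $1,\dots,L$ contain these nodes, an open path, and directed paths from its colliders to $K$. Let $p_f$ denote stationary marginal densities, and put

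$$\mu_f(y,k)=\int x\,p_f(x,y,k)\,dx,\qquad \Delta_f(y,y',k)=\mu_f(y,k)\,p_f(y',k)-\mu_f(y',k)\,p_f(y,k).$$

The densities are obtained by integrating $g_f(z_0)\prod_{s=1}^L\kappa_f(z_{s-1},z_s)$. By dominated convergence, $p_f$ and $\mu_f$ are continuous, and $p_f$ is positive. So $\mathbb E[x\mid y,K]$ depends on $y$ exactly when $\Delta_f\not\equiv0$.

The operator $T_f$ is norm-continuous in $f$. Along any line $f+\lambda f'$, the kernel is entire in $\lambda$, with a Gaussian envelope in $z$ that is uniform for bounded complex $\lambda$. By Cauchy's estimates, $T_f$ is analytic in operator norm along the line. By (4), each value $\Delta_f(y,y',k)$ is continuous in $f$ and real-analytic along lines.

The set $O=\{f:\Delta_f\not\equiv0\}$ is thus open. If it is non-empty, it is dense, because on every line through one of its points its complement is discrete. There are countably many triples $(x,y,K)$. By Baire's theorem, it remains only to show that each $O$ is non-empty.

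**A witness.** Every finite DAG has a faithful linear Gaussian model [14, Theorem 3.2], and rescaling the variables makes all noise variances one. Take such a model $Y_v=\sum_u\beta_{uv}Y_u+\epsilon_v$ on slices $1,\dots,L$.

For large $M$, let the *phase* $\theta(z)$ of a real number $z$ be the element of $\{1,\dots,L\}$ nearest to $z/M$. The function $f_b$ first computes a phase $s$. For the root, $s$ is the phase of its own lag plus one, modulo $L$. For any other series, $s$ is the phase of a fixed contemporaneous parent. With $z_u$ denoting the parent values, $f_b$ then returns

$$Ms+\mathrm{clip}_{[-M/4,\,M/4]}\Big(\sum_u\beta_{u,b_s}\big(z_u-M\theta(z_u)\big)\Big).$$

Here the coefficients are those of the node $b_s$ in the linear model, with zero lagged coefficients when $s=1$. We make $f_b$ continuous by multiplying it by a cutoff with values in $[0,1]$. The cutoff differs from one only when an argument is within $e^{-M}$ of one of the $L-1$ jumps of $\theta$.

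Consider the stationary process. Let $H$ be the event that no variable in slices $0,\dots,L$ is within $e^{-M}$ of a jump, and that all noises in slices $1,\dots,L$ are at most $\delta M$ in absolute value. The constant $\delta<1/4$ is chosen so that such noises give $|\sum_u\beta_{uv}Y_u|\le M/4$ for all $v$. Every variable has density at most one, so $\Pr(H^c)=O(e^{-M})$.

Let $\theta_0$ be the phase of the root at time $0$. On $H$, every variable in slice $s\in\{1,\dots,L\}$ has phase $\theta_0+s$ modulo $L$. By stationarity, $\Pr(\theta_0=L)\to1/L$ as $M\to\infty$.

Put $\tilde b_s=b_s-Ms$. On $H\cap\{\theta_0=L\}$, induction along the graph gives $\tilde b_s=Y_{b_s}$, where $Y$ is driven by the same noises and is independent of $\theta_0$. On $H\cap\{\theta_0\ne L\}$ we have $|\tilde b_s|\ge M/2$. Also $\mathbb E[\tilde x^2]=O(M^2)$, so $\mathbb E[|\tilde x|\mathbf 1_{H^c}]\to0$ by the Cauchy–Schwarz inequality. Therefore, for $i=0,1$,

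$$\mathbb E\big[\tilde x^{\,i}\,\psi(\tilde y,\tilde K)\big]\longrightarrow\frac1L\,\mathbb E\big[Y_x^{\,i}\,\psi(Y_y,Y_K)\big],$$

uniformly over measurable $\psi$ with $|\psi|\le1$ supported in a fixed bounded set.

After the shift, $p_f$ and $\mu_f$ thus converge locally in $L^1$ to $1/L$ times their counterparts for $Y$, and almost everywhere along a subsequence. If $\Delta_f\equiv0$ for all large $M$, then $\mathbb E[Y_x\mid Y_y,Y_K]$ does not depend on $Y_y$. For a Gaussian vector this is conditional independence, which contradicts the faithfulness of $Y$. Hence $O$ is non-empty. ∎
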